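# Between SVRG and SAGA: How Memory and the Condition Number Determine the Complexity of Linear-Span Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of $n$ smooth non-convex functions are commonly minimized by SVRG-type methods, which take occasional full-gradient snapshots, or by SAGA-type methods, which keep a table of gradients. Katalyst showed that the first type can match the second when the condition number is at least $n$. We determine what happens below this threshold, for tables of every size. We study linear-span methods that draw indices uniformly and independently, evaluate one new gradient per draw, may take snapshots at cost $n$, and store $M\le n$ vectors. Suppose that the components are $L$-smooth and $\mu$-weakly convex, that $\kappa=L/\mu\le n$, and that the initial gap is at most $\Delta$. For small $\epsilon$, every such method needs
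$$\Omega\Big(\min\big\{(n/\kappa)^{1/6},(n/M)^{1/4}\big\}\,\sqrt{nL\mu}\,\Delta/\epsilon^2\Big)$$
gradients in the worst case to find an $\epsilon$-stationary point. For $M\ge64$ we give an algorithm that attains this bound up to a factor $O(\log^2 n)$, and up to a constant when $M\le n/\log^8n$. In this class, a table therefore does not improve the order of the complexity until it holds about $n^{1/3}\kappa^{2/3}$ vectors. Both bounds extend to sums that are closer to convex than their components.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\ \phi(x):=f(x)+\psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where the $f_i$ are $L$-smooth and $\psi$ is convex with an available proximal mapping. Two classical techniques reduce the variance of a sampled gradient $\nabla f_i(x)$. SVRG (Johnson & Zhang, 2013) subtracts the gradient of $f_i$ at a snapshot where the full gradient has been computed. SAGA (Defazio et al., 2014) subtracts a gradient of $f_i$ kept from an earlier draw. The first stores $O(1)$ vectors and the second stores $n$.

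Chen et al. (2019) compared the two types when every $f_i$ is $\mu$-weakly convex, meaning that $f_i+\frac\mu2\|\cdot\|^2$ is convex. For $L/\mu\ge n$, their SVRG-type method Katalyst uses $\widetilde O(\sqrt{nL\mu}\,\Delta/\epsilon^2)$ gradients. This matches the SAGA-type method RapGrad (Lan & Yang, 2018) and the lower bound of Zhou & Gu (2019), so a table brings essentially no benefit in that range. For $L/\mu<n$, both methods use $\widetilde O(n\mu\Delta/\epsilon^2)$ gradients. How far can this be improved with snapshots and tables, and how much memory does each improvement need?

We answer this question for linear-span methods that combine the two techniques in any way (Definition 1). The answer has three regimes, shown in Table 1.

**Table 1.** Coefficient of $\Delta/\epsilon^2$ in the gradient complexity, for small $\epsilon$ and $\kappa=L/\mu\le n$. The last three rows concern the class in Definition 1, with $M\ge64$.

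| Method or bound | Stored vectors | Coefficient |
|---|---|---|
| SVRG, SAGA (Reddi et al., 2016) | $O(1)$, $O(n)$ | $O(n^{2/3}L)$ |
| Katalyst, RapGrad | $O(1)$, $O(n)$ | $\widetilde O(n\mu)$ |
| Natasha1$^{\rm full}$ (Allen-Zhu, 2017) | $O(1)$ | $O(n^{2/3}L^{1/3}\mu^{2/3})$ |
| Lower bound of Zhou & Gu (2019) | any | $\Omega(L)$ |
| This work | $M\le n^{1/3}\kappa^{2/3}$ | $\Theta(n^{2/3}L^{1/3}\mu^{2/3})$ |
| This work | $n^{1/3}\kappa^{2/3}\le M\le n$ | $\widetilde\Theta(n^{3/4}M^{-1/4}\sqrt{L\mu})$ |
| This work | $M\ge n$ | $\widetilde\Theta(\sqrt{nL\mu})$ |

Three conclusions follow within this class.

- With constant memory, Katalyst's bound can be improved by a factor $(n/\kappa)^{1/3}$ and by no more, apart from logarithms.
- Constant memory loses a factor $\widetilde\Theta((n/\kappa)^{1/6})$ against a full table. Thus $\kappa\approx n$ is exactly where the two types come to agree.
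- The table size at which memory starts to help grows as the problem becomes more convex, from $n^{1/3}$ at $\kappa=1$ to $n$ at $\kappa=n$.

Our theorems also allow the average $f$ to be $\sigma$-weakly convex with $\sigma\le\mu$. The same trade-off then holds with $\kappa=L\mu/\sigma^2$.

The class excludes SPIDER, SNVRG and PAGE, which evaluate a sampled component at two points without paying for a full gradient at either. Chen et al. count the first two as SVRG-type in a broader sense. Our lower bound concerns the original snapshot estimator.

We close with an example of the scales involved. In the penalized regression problems of Chen et al., with normalized data, $L$ is of constant order and $\mu$ is proportional to the regularization weight. A weight of order $n^{-1/2}$ gives $\kappa\asymp\sqrt n$, and Katalyst's coefficient is about $n^{1/2}$. Over all problems with these constants, the best coefficient in our class is $n^{1/3}$ with constant memory. It is still $n^{1/3}$ with $n^{2/3}$ stored vectors, and it falls to about $n^{1/4}$ with a full table. These are worst-case statements, and linear models have further structure that a method may exploit.

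## 2. Related Work

Reddi et al. (2016) proved the $n^{2/3}$ rate of SVRG and SAGA for (1). The closest upper bound to ours is that of Allen-Zhu (2017, arXiv version 5), whose Natasha1$^{\rm full}$ has coefficient $n^{2/3}(L\mu\sigma)^{1/3}$. Our algorithm without a table is essentially that method. We show that this coefficient is optimal in our class for $\kappa\le n$ and $M\le n^{1/3}\kappa^{2/3}$, and we improve it for larger $M$.

SPIDER (Fang et al., 2018), SNVRG (Zhou et al., 2018) and PAGE (Li et al., 2021) reach $\sqrt n$ dependence through two-point evaluations. Condat & Richtárik (2025) analyze PAGE under weak convexity. Sokolov et al. (2026) reduce the memory of recursive estimators for nested sums.

The closest lower bounds do not involve memory. Zhou & Gu (2019) prove $\Omega(\min\{\sqrt{nL\mu},L\}\Delta/\epsilon^2)$ for linear-span methods. Peng et al. (2026) prove $\Omega(\sqrt nL\Delta/\epsilon^2)$ for unrestricted algorithms when $\mu=L$. For strongly convex sums, Hannah et al. (2018) separate SVRG from SAGA by a logarithmic factor. Marsden et al. (2022) prove memory lower bounds, measured in bits, for non-smooth convex optimization.

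We use several ideas from earlier work. Zero-chains and bounded radial maps come from Carmon et al. (2020), and their stochastic use from Arjevani et al. (2023). Peng et al. (2026) gate each stage on the alignment with a hidden direction and balance the cost of a stage against the number of stages. Lemma 4 starts from the leverage-score argument of Cohen et al. (2015). Our algorithm combines the stagewise scheme of Natasha1 and Katalyst with nested estimators as in SNVRG, arranged on the binary tree of Dwork et al. (2010).

## 3. The Trade-off

We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for coordinate vectors, and $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrix variables. The symbols $c,C,c_1,C_1$ and $O(\cdot)$ denote or hide universal constants. We translate the starting point to $0$.

Our goal is a point $\hat x$ with $\mathbb E\,\mathrm{dist}(0,\partial\phi(\hat x))^2\le\epsilon^2$. When $\psi=0$, the near-stationarity guarantee of Chen et al. implies this with $2\epsilon$ in place of $\epsilon$, so our lower bound covers their criterion too.

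**Definition 1.** An *$M$-vector method* stores at most $M$ vectors, initially zero. A vector is *available* if it is a linear combination of stored vectors, of snapshots $\tilde x$ taken so far, and of any gradients $\nabla f_j(\tilde x)$ at those snapshots. The method has two kinds of query.

- **Snapshot**, at cost $n$. It declares an available point to be a snapshot.
- **Draw**, at cost $1$. It receives an index $i$, uniform on $[n]$ and independent of the past, and then selects an available $x$. It may replace its stored vectors by linear combinations of available vectors and $\nabla f_i(x)$.

At no cost, it may overwrite a stored vector with an available vector or with the image of one under $\mathrm{prox}_{\eta\psi}$. It outputs an available vector. All its choices may depend on the whole history, on private randomness, and on the functions themselves.

Snapshot data and scalars do not count as memory, which only strengthens the lower bound. With independent uniform sampling, SVRG, Natasha1 and Katalyst are $O(1)$-vector methods, while SAGA and RapGrad are $O(n)$-vector methods.

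### 3.1 Algorithm and Main Results

**Assumption 1.** (i) Each $f_i$ is $L$-smooth and $\mu$-weakly convex, and $f$ is $\sigma$-weakly convex, where $0<\sigma\le\mu\le L$. (ii) $\psi$ is proper, closed and convex. (iii) $\phi(0)-\inf\phi\le\Delta$.

One may always take $\sigma=\mu$, which is the setting of Chen et al. Put
$$\kappa=\frac{L\mu}{\sigma^2},\qquad m=\min\{M,n\},\qquad \Gamma=\min\Big\{\Big(\frac n\kappa\Big)^{1/6},\Big(\frac nm\Big)^{1/4}\Big\}.$$

Assume $\kappa\le n$, so that $\Gamma\ge1$. Let $R$ and $\tau=2^H$ be the largest powers of two not exceeding $\sqrt{n/\kappa}/\Gamma$ and $\sqrt{n/\kappa}/\Gamma^3$, respectively. Then $\tau$ divides $R$. Each $j\in[R]$ has a parent $p(j)$ and a sample size $K_j$.

- If $\tau\mid j$, then $p(j)=0$ and $K_j=\lceil2^{16}\kappa R^2\rceil$.
- Otherwise, let $2^h$ be the largest power of two dividing $j$. We say that $j$ has level $h$, and set $p(j)=j-2^h$ and $K_j=\lceil2^{16}\kappa4^h(H-h)^2\rceil$.

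> **Algorithm 1.** Start from $x_0=0$.
> 1. Run $\lceil224\sigma\Delta/(R\epsilon^2)\rceil$ epochs. In each, take a snapshot at $x_0$ and set $\mathbf g_0=\nabla f(x_0)$. For $j=1,\dots,R$:
>    - set $x_j=\mathrm{Inner}(x_{j-1},x_{j-1},x_{p(j)},\mathbf g_{p(j)},K_j)$;
>    - set $\mathbf g_j$ to $\mathbf g_{p(j)}$ plus the mean of $K_j$ fresh samples of $\nabla f_i(x_j)-\nabla f_i(x_{p(j)})$.
>
>    End the epoch with $x_0\leftarrow x_R$.
> 2. Let $\bar x$ be one of the centers $x_{j-1}$ of step 1, at a uniformly random position chosen in advance. Set $x=\bar x$.
> 3. Repeat $\lceil\log_2(L/\sigma)\rceil$ times: take a snapshot at $x$ and set $x\leftarrow\mathrm{Inner}(\bar x,x,x,\nabla f(x),\lceil2^{12}\kappa\rceil)$.
> 4. Take a snapshot at $x$ and return $\hat x=\mathrm{prox}_{\psi/(3L)}\big(x-\frac1{3L}[\nabla f(x)+2\sigma(x-\bar x)]\big)$.

> **Algorithm 2.** $\mathrm{Inner}(\bar x,x^0,a,\mathbf g,K)$, with $\eta=32/(\sigma K)$.
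> 1. For $t=0,\dots,K-1$, use a fresh uniform index $i$ and set
> $$x^{t+1}=\mathrm{prox}_{\eta\psi}\big(x^t-\eta[\mathbf g+\nabla f_i(x^t)-\nabla f_i(a)+2\sigma(x^t-\bar x)]\big).$$
> 2. Return $\frac1K\sum_{t=1}^Kx^t$.

When $\tau\mid j$, and in step 3, the reference point $a$ is a snapshot, so each gradient difference needs one draw. For every other $j$, the $2K_j$ differences are supplied by a new table of size $m_j=\min\{\lceil\sqrt{K_jn}\rceil,\lfloor m/2\rfloor\}$.

> **Algorithm 3.** Table of size $m_j$ at the point $a$.
> 1. Draw and store $\nabla f_i(a)$ until $m_j$ distinct indices are held.
> 2. To serve a request at $x$, draw until the index $i$ is in the table, and return $\nabla f_i(x)-\nabla f_i(a)$.
> 3. After each request, draw one more index $i'$. If $i'$ is not in the table, replace the entry of $i$ by $\nabla f_{i'}(a)$.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $0<\sigma\le\mu\le L$, $\kappa\le n$ and $M\ge1$, and suppose that*
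$$\mathcal N:=\Gamma\sqrt{nL\mu}\,\Delta/\epsilon^2\ge Cn .$$
*Then there is a finite-dimensional problem satisfying Assumption 1, with $\psi=0$, on which every $M$-vector method with $\mathbb E\|\nabla\phi(\hat x)\|^2\le\epsilon^2$ has expected cost at least $c\mathcal N$.*

**Theorem 2.** *Suppose that Assumption 1 holds, $\kappa\le n$ and $M\ge64$. Algorithm 1 is an $M$-vector method and satisfies $\mathbb E\,\mathrm{dist}(0,\partial\phi(\hat x))^2\le\epsilon^2$. Its expected number of component gradient evaluations is*
$$O\Big(n\log^2(2n)+(\Gamma+H^2)\sqrt{nL\mu}\,\frac{\Delta}{\epsilon^2}\Big).$$
*Here $H\le\frac12\log_2m$, and $H=0$ if $M\le n^{1/3}\kappa^{2/3}$.*

**Remark.** The terms in $\epsilon^{-2}$ agree up to a constant if $M\le n^{1/3}\kappa^{2/3}$ or $M\le n/\log^8n$. Otherwise they differ by at most $O(\log^2n)$. The upper bound does not rely on the free storage in Definition 1: it holds with the snapshot counted as memory and every evaluation at the snapshot charged.

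### 3.2 Analysis

The hard problem is a chain of stages. To pass a stage, a method must find a vector aligned with a key that has $q$ coordinates. A component gradient reveals one coordinate of the key, together with private noise that is $T$ times larger. There are three ways to remove this noise.

- Averaging takes about $qT^2$ draws per stage.
- A snapshot costs $n$, and the noise is renewed every $T$ stages.
- A table supplies a matching noise vector once in $n/m$ draws, so it takes about $qn/m$ draws per stage.

These costs balance at $qT^3=n$ and $T^2=n/m$. The next theorem shows that no combination of averaging and storage does better. Its proof is in Appendix A.

**Theorem 3 (One stage).** *Fix a map $l:[n]\to[q]$ and integers $1\le m\le n$ and $1\le b\le n/4$. Let $i_t$ and the subspaces $V_t\subseteq\mathbb R^q\times\mathbb R^n$ be adapted to a filtration $(\mathcal F_t)$, with $i_t$ uniform on $[n]$ and independent of $\mathcal F_{t-1}$. Suppose that the projection of each $V_t$ onto $\mathbb R^n$ has dimension at most $m$, that $V_0\subseteq\{0\}\times\mathbb R^n$, and that*
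$$V_t\subseteq V_{t-1}+\mathbb R\,(\beta_t\mathbf e_{l(i_t)},\gamma_t\mathbf e_{i_t})\quad\text{for some }|\beta_t|\le\lambda|\gamma_t| .$$
*Let $\chi\ge0$ be the least number such that $\|v\|_1\le\chi\|(v,\xi)\|$ for all $(v,\xi)\in V_b$. Then*
$$\mathbb E\chi\le C\sqrt b\,\big(\lambda+\sqrt{m/n}\big).$$

#### Proof of Theorem 1

**The hard problem.** Fix positive integers $q,T,E$ with $qT^3\le n$, and a real $r\in[1,\sqrt q]$. Put $\theta=r/\sqrt q$, $N=ET$ and $n'=q\lfloor n/q\rfloor$. Then $n'\ge\max\{n/2,qT^3\}$. Choose $l:[n]\to[q]$ so that it splits $[n']$ into $q$ equal groups.

The stages $k\in[N]$ are divided into $E$ consecutive phases of length $T$. Let $e(k)$ be the phase of stage $k$. The variable $x$ consists of $y\in\mathbb R^N$ and, for each phase $e$, a block
$$(s_e,z_e),\qquad s_e\in\mathbb R,\qquad z_e=(Z_e,\xi_e)\in\mathbb R^{T\times q}\times\mathbb R^n .$$
The rows of $Z_e$ are indexed by the stages of phase $e$. The key $u_k$ is the unit vector whose entries are $q^{-1/2}$ in row $k$ and zero elsewhere. We set $y_0=1$.

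Fix a smooth nondecreasing function $\Psi$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
$$\Lambda(t)=2+\arctan t,\qquad B(v)=\frac{2v}{1+\|v\|^2},\qquad \Upsilon_b(t)=-\int_0^t\min\{|t'|,1,(b+1-t')_+\}\,dt'.$$
For a small universal constant $\nu>0$, let $\pi_k=\langle u_k,B(z_{e(k)}/\nu)\rangle$. All components share the function
$$\begin{aligned}F_0(x)={}&\sum_k\Upsilon_1(y_k)+\sum_e\Big(\Upsilon_{4T}(s_e)+\tfrac12\|z_e\|^2\Big)-\sum_{k<N}\Psi(y_{k+1})\Lambda(y_k)\\&-\sum_e\Psi(y_{(e-1)T})\Lambda(s_e)-\nu^3\sum_k\Psi(\pi_k)\Lambda(y_k).\end{aligned}$$

To define the remaining terms, fix a phase and drop its subscript. Let $a\in\mathbb R^T$ have the entries $a_k=\Psi(y_{k-1})-\Psi(y_k)$, for the stages $k$ of this phase. Set
$$\rho=\sqrt{1+s^2+\|z\|^2},\qquad w=(1-\Psi(\|z\|^2))B(a),\qquad Q(x)=(\rho,-w).$$
With $A(v)=\sqrt{1+\|v\|^2}$ and $g(t)=\int_0^t\Psi(t'/8)\,dt'$, define the convex function
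$$\mathcal G(t,v)=T^2g\Big(\frac tT+\frac{A(v)}{T^2}\Big),\qquad\text{so that}\qquad\nabla\mathcal G=g'\cdot\big(T,\nabla A(v)\big).\tag{2}$$
Let $P_ix=(\xi_i,Z_{\cdot,l(i)})\in\mathbb R\times\mathbb R^T$, and put
$$D_i(x)=r\big[\mathcal G(Q(x)+P_ix/\theta)-\mathcal G(Q(x))\big].$$
Write $D_{i,e}$ for this function in phase $e$. The components are
$$F_i=F_0+\nu\frac n{n'}\sum_eD_{i,e}\quad(i\le n'),\qquad F_i=F_0\quad(i>n'),$$
and $F$ is their average.

The key enters inside the same convex function as the private coordinate $\xi_i$. By (2), their gradient entries have ratio at most $1/T$ at every point. A method that suppresses the noise by its choice of query point also suppresses the signal.

Let $X_k$ be the subspace on which $y_j=0$ for $j\ge k$, all rows after row $k$ vanish, and all blocks after phase $e(k)$ vanish. Let $\Pi_kx\in\mathbb R^q\times\mathbb R^n$ consist of row $k$ and $\xi_{e(k)}$. The next two lemmas are proved in Appendix B.

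**Lemma 1.** *There are universal constants $\nu,C_1>0$ such that:*

*(a) each $F_i$ is $(C_1q/r)$-smooth and $(C_1r)$-weakly convex, and $F$ is $C_1$-weakly convex;*

*(b) $F(0)-\inf F\le21N$;*

*(c) $\|\nabla F(x)\|>\epsilon_0:=\nu^3/4$ whenever $y_N=0$.*

**Lemma 2.** *Let $x\in X_k$. Then $\nabla F_i(x)$ lies in $X_k$, except possibly for its $y_k$ entry. If $\pi_k(x)\le\frac14$, that entry is zero, and*
$$\Pi_k\nabla F_i(x)=\alpha\,\Pi_kx+(\beta\mathbf e_{l(i)},\gamma\mathbf e_i)\quad\text{for some }\alpha,\beta,\gamma\text{ with }|\beta|\le|\gamma|/T.$$

**Cost of one stage.** Suppose also that $T^2\le n/m$. Run an $M$-vector method on the $F_i$, starting in stage $1$. Stage $k$ ends, and stage $k+1$ begins, right after a query at a point with $\pi_k>\frac14$. By Lemma 2 and induction, all available vectors lie in $X_k$ during stage $k$, and their $k$-th rows vanish when that stage begins.

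Let $b=\lfloor c_1qT^2\rfloor$, where $c_1\le\frac14$ is a small constant. Call stage $k$ *fast* if it ends within $b$ draws and no snapshot is taken between the start of its phase and its own end. We claim that
$$\Pr(\text{stage }k\text{ is fast})\le\tfrac18.\tag{3}$$

This is clear if $b=0$. Otherwise, condition on the history at the start of the stage, and assume that no snapshot has yet been taken in its phase. By Lemma 2, $\Pi_k$ annihilates all snapshot data from earlier phases.

Let $V_t$ be the image under $\Pi_k$ of the span of the stored vectors after $t$ draws in this stage. Freeze $V_t$ at its preceding value once the method halts, takes a snapshot, or makes the query that ends the stage. Lemma 2 shows that Theorem 3 applies with $\lambda=1/T$.

Since $2/(1+t^2)\le1/t$ for $t>0$, the inequality $\pi_k>\frac14$ implies $\langle u_k,z_{e(k)}\rangle>\frac14\|z_{e(k)}\|$. A fast stage therefore has $\chi>\sqrt q/4$. By Markov's inequality, this has probability at most
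$$4C\sqrt{b/q}\cdot\frac2T\le8C\sqrt{c_1}.$$
Taking $c_1$ small proves (3).

**Total cost.** Suppose that $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon_0^2/4$. If stage $N$ has not ended, the output has $y_N=0$. By Lemma 1(c), all stages end with probability at least $3/4$. By (3), fewer than $N/2$ stages are fast with probability at least $3/4$. Both events hold with probability at least $1/2$.

A phase that contains a snapshot costs at least $n\ge T\cdot qT^2$. In any other phase, a completed stage that is not fast costs at least $b+1\ge c_1qT^2$. The expected cost is thus at least
$$c_1NqT^2/4.\tag{4}$$

**Choice of parameters.** Take
$$T=\lfloor\Gamma^2\rfloor,\qquad q=\lfloor n/T^3\rfloor,\qquad\sigma'=\sqrt{L\mu/(2q)},\qquad r=\min\{\mu/\sigma',\sqrt q\}.$$
Then $T^2\le n/m$ and $q\ge\lfloor\kappa\rfloor\ge\kappa/2$. Hence $\sigma'\le\sigma$ and $1\le r\le\sqrt q$. Moreover,
$$\sigma'r\le\mu,\qquad\sigma'q/r=\max\{L/2,\sqrt{L\mu/2}\}\le L.$$

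Let $f_i(x)=\alpha_0F_i(x/\beta_0)$, where $\alpha_0/\beta_0^2=\sigma'/C_1$ and $\alpha_0\epsilon_0/\beta_0=2\epsilon$. Then $\alpha_0=4C_1\epsilon^2/(\epsilon_0^2\sigma')$. Set $E=\lfloor\Delta/(21\alpha_0T)\rfloor$. Since $\sigma'\Delta/(T\epsilon^2)\ge\mathcal N/(2n)$, the hypothesis $\mathcal N\ge Cn$ ensures that $E\ge1$.

Lemma 1 gives Assumption 1, and the scaling preserves the class of methods. Finally, $q\ge n/(2T^3)$ and $T\ge\Gamma^2/2$, so (4) is at least a constant times
$$\sigma'qT^2\frac\Delta{\epsilon^2}\ge\frac12\sqrt{nL\mu T}\,\frac\Delta{\epsilon^2}\ge\frac{\mathcal N}{2\sqrt2}.\qquad\blacksquare$$

#### Proof of Theorem 2

**Validity of the table.** The initial table is a uniform $m_j$-subset of $[n]$. Suppose that this holds before a request, conditionally on all indices served so far. Consider the probability that the served index is $i$ and the next table is $S$.

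- If $i\in S$, it equals $\binom n{m_j}^{-1}\frac1{m_j}\cdot\frac{m_j}n$.
- If $i\notin S$, there are $m_j$ choices for the inserted index, and it equals $m_j\binom n{m_j}^{-1}\frac1{m_j}\cdot\frac1n$.

These are equal. By induction, the served indices are independent and uniform. Filling the table takes at most $2m_j$ draws in expectation, and each request takes $n/m_j+1$. Node $j$ therefore has expected cost
$$O\big(\sqrt{K_jn}+K_jn/m\big).\tag{5}$$

**One call of Inner.** The function $\Phi_{\bar x}=\phi+\sigma\|\cdot-\bar x\|^2$ is $\sigma$-strongly convex. Let $x^*$ be its minimizer and $G_{\bar x}=\Phi_{\bar x}-\Phi_{\bar x}(x^*)$. With $\hat f_i=f_i+\frac\mu2\|\cdot\|^2$, define the pseudometric
$$\mathsf d(x,x')^2=\frac1n\sum_i\|\nabla\hat f_i(x)-\nabla\hat f_i(x')\|^2.$$
The variance of $\nabla f_i(x)-\nabla f_i(x')$ is at most $\mathsf d(x,x')^2$. Appendix C proves the following.

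**Lemma 3.** *For $x\in\mathrm{dom}\,\psi$, we have $\mathsf d(x,x^*)^2\le4\kappa\sigma G_{\bar x}(x)$. If $K\ge2^{10}\kappa$, the output $x^+$ of $\mathrm{Inner}(\bar x,x^0,a,\mathbf g,K)$ satisfies*
$$\mathbb EG_{\bar x}(x^+)\le\frac17G_{\bar x}(x^0)+\frac{256}{\sigma K}\mathsf d(x^*,a)^2+\frac4\sigma\|\mathbf g-\nabla f(a)\|^2.$$

**Convergence of one epoch.** Let $x_j^*$ minimize $\Phi_{x_{j-1}}$. Write
$$\delta_j=\mathbb EG_{x_{j-1}}(x_{j-1}),\qquad\delta_j'=\mathbb EG_{x_{j-1}}(x_j),\qquad Y_j=\frac{8\kappa(j-p(j))}{K_j}\sum_{k=p(j)+1}^j(\delta_k+\delta_k').$$
Apply the triangle inequality along the path $x_{p(j)},x^*_{p(j)+1},x_{p(j)+1},\dots,x_j^*,x_j$. By Lemma 3 and Cauchy–Schwarz, both $\mathbb E\,\mathsf d(x_j^*,x_{p(j)})^2$ and $\mathbb E\,\mathsf d(x_j,x_{p(j)})^2$ are at most $\sigma K_jY_j$.

The samples that form $\mathbf g_j$ are fresh, so
$$\mathbb E\|\mathbf g_j-\nabla f(x_j)\|^2\le\mathbb E\|\mathbf g_{p(j)}-\nabla f(x_{p(j)})\|^2+\sigma Y_j.$$
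Lemma 3 now gives $\delta_j'\le\delta_j/7+256\sum_kY_k$, where $k$ ranges over $j$ and its nonzero ancestors.

The subtree of a node of level $h$ has $2^h$ nodes, and the intervals $(p(j),j]$ of one level are disjoint. Each of the $R/\tau$ positive multiples of $\tau$ has a subtree of at most $\tau$ nodes. Summing over $j$ yields
$$\sum_j\delta_j'\le\frac17\sum_j\delta_j+\frac{256\cdot8}{2^{16}}\Big(1+\sum_{h<H}\frac1{(H-h)^2}\Big)\sum_j(\delta_j+\delta_j').$$
The last coefficient is less than $1/10$, so $\sum_j\delta_j'\le\frac12\sum_j\delta_j$.

Since $\phi(x_j)\le\Phi_{x_{j-1}}(x_j)$, we have $\mathbb E\phi(x_j)\le\mathbb E\phi(x_{j-1})-\delta_j+\delta_j'$. Over all epochs, the $\delta_j$ therefore sum to at most $2\Delta$. The center chosen in step 2 satisfies
$$\mathbb EG_{\bar x}(\bar x)\le\epsilon^2/(112\sigma).$$

**Convergence of the output.** Condition on $\bar x$ and write $G=G_{\bar x}$. By Lemma 3, each repetition in step 3 multiplies $\mathbb EG(x)$ by at most $\frac17+\frac14<\frac12$. After that step, $\mathbb EG(x)\le(\sigma/L)G(\bar x)$.

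Step 4 is a proximal gradient step on $\Phi_{\bar x}$, whose smooth part is $3L$-smooth. It gives $G(\hat x)\le G(x)-\frac{3L}2\|\hat x-x\|^2$, and hence
$$\mathrm{dist}(0,\partial\Phi_{\bar x}(\hat x))^2\le36L^2\|\hat x-x\|^2\le24LG(x).$$
Strong convexity gives $\|\hat x-\bar x\|^2\le\frac4\sigma(G(\hat x)+G(\bar x))$. As $\partial\phi(\hat x)=\partial\Phi_{\bar x}(\hat x)-2\sigma(\hat x-\bar x)$, we obtain
$$\mathbb E\,\mathrm{dist}(0,\partial\phi(\hat x))^2\le(48+64)\sigma G(\bar x).$$
Averaging over $\bar x$ proves the accuracy claim.

**Gradient complexity and memory.** There are $R/2^{h+1}$ nodes of level $h$. By (5), the expected cost of an epoch divided by $R$ is of order at most
$$\frac nR+\frac{\kappa R^2}\tau+\sum_{h<H}\Big((H-h)\sqrt{\kappa n}+2^h(H-h)^2\frac{\kappa n}m\Big).$$
The first two terms are $O(\Gamma\sqrt{\kappa n})$.

If $M\le n^{1/3}\kappa^{2/3}$, then $\Gamma^3=\sqrt{n/\kappa}$ and $H=0$. Whenever $H>0$, we have $\Gamma^4=n/m$. The sum is then
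$$O(H^2\sqrt{\kappa n}+\tau\kappa n/m)=O\big((H^2+\Gamma)\sqrt{\kappa n}\big).$$
Multiply by the number of nodes, which is at most $224\sigma\Delta/\epsilon^2+R$, and use $\sigma\sqrt\kappa=\sqrt{L\mu}$. Steps 3 and 4 add $O(n\log(2n))$, because $L/\sigma\le\kappa\le n$. This gives the stated cost.

If $H>0$, then $\tau\le m^{3/4}n^{-1/4}\le\sqrt m$. The node $p(j)$ is either $j-1$ or one of its ancestors, so it suffices to retain $H+2$ pairs $(x_k,\mathbf g_k)$. With the table and ten working vectors, the memory is at most $M/2+\log_2M+14\le M$. ∎

## 4. Conclusion

For $\kappa\le n$ and small $\epsilon$, we have determined how memory affects the complexity of linear-span methods that use snapshots and one new gradient per independent uniform draw. The agreement between SVRG-type and SAGA-type methods found by Chen et al. ends at $\kappa\approx n$. Below that point, tables begin to help at size $n^{1/3}\kappa^{2/3}$, and their benefit grows as $M^{1/4}$.

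A factor $O(\log^2n)$ remains between our bounds when the table is nearly full. We have not proved a lower bound for other sampling orders, or for algorithms that leave the span and are limited only in their number of bits.

## A. Proof of Theorem 3

Split the $b$ draws into $J=\lceil b/m\rceil$ consecutive batches of lengths $b_j\le m$. Let $t_j$ be the time just before batch $j$. Let $I_j$ be the set of indices drawn in that batch, and let $U_j$ be the set of indices drawn neither in it nor later.

Condition on $\mathcal F_{t_j}$ and on the sizes of these two sets. By symmetry, $(I_j,U_j)$ is then a uniform pair of disjoint sets, and $|U_j|\ge n/2$. Apply Lemma 4 of Appendix D to the projection of $V_{t_j}$ onto $\mathbb R^n$. It gives $I_j'\subseteq I_j$ and $\zeta_j\ge0$ with
$$\mathbb E|I_j'|\le8b_jm/n,\qquad\mathbb E\zeta_j\le C\sqrt{b_jm/n},$$
such that every $(v,\xi)\in V_{t_j}$ satisfies
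$$\sum_{i\in I_j\setminus I_j'}|\xi(i)|\le\zeta_j\|\xi_{U_j}\|.\tag{6}$$
Since $Jm\le b+m\le2n$, Cauchy–Schwarz gives $\mathbb E\sum_j\zeta_j\le C\sqrt{2b}$.

Call a group $l^{-1}(k)$ *bad* if it contains an index that lies in some $I_j'$ or is drawn twice in one batch. A given draw is repeated in its batch with probability at most $m/n$. The number $n_{\rm bad}$ of bad groups therefore has mean at most $9bm/n$.

Fix $(v,\xi)\in V_b$. Working backwards, choose $(v_t,\xi_t)\in V_t$ and scalars $c_t$ with $(v_b,\xi_b)=(v,\xi)$ and
$$(v_t,\xi_t)=(v_{t-1},\xi_{t-1})+c_t(\beta_t\mathbf e_{l(i_t)},\gamma_t\mathbf e_{i_t}).$$
These choices may depend on all the draws, because (6) holds for every vector at once.

The coordinate $\xi_t(i)$ changes only when $i$ is drawn. Its value after a draw is its value before the next draw of $i$, or its final value. If $i$ is in a good group, it is drawn at most once per batch. Hence
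$$\sum_{t:\,i_t=i}|c_t\gamma_t|\le2\sum_{j:\,i\in I_j}|\xi_{t_j}(i)|+|\xi(i)|.$$

Sum this over the drawn indices in good groups, of which there are at most $b$. The vectors $\xi_{t_j}$ and $\xi$ agree on $U_j$. Using (6), $v_0=0$ and $|\beta_t|\le\lambda|\gamma_t|$, we get
$$\sum_{k\text{ good}}|v(k)|\le\lambda\Big(2\sum_j\zeta_j+\sqrt b\Big)\|\xi\|.$$
The bad groups contribute at most $\sqrt{n_{\rm bad}}\,\|v\|$. Thus
$$\chi\le\sqrt{n_{\rm bad}}+\lambda\Big(2\sum_j\zeta_j+\sqrt b\Big),$$
and taking expectations completes the proof. ∎

## B. Proofs of Lemmas 1 and 2

All constants in this appendix are independent of $\nu\in(0,1]$, which is fixed at the end of the proof of Lemma 1.

**Preliminaries.** We have $\|B\|\le1$, and the first two derivatives of $B$ are bounded in operator norm, uniformly in the dimension. Consequently $w$ has bounded first and second derivatives, and $Q$ has a bounded first derivative. Also $0\preceq\nabla^2\rho\preceq I/\rho$.

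The function $g'$ is $0$ on $(-\infty,2]$ and $1$ on $[4,\infty)$. By (2),
$$\nabla^2\mathcal G=g''\cdot(1,\nabla A/T)^{\otimes2}+g'\cdot(0\oplus\nabla^2A).$$
This matrix is positive semidefinite, bounded and Lipschitz, with universal constants.

Fix a phase, write $\mathrm{avg}$ for the average over $i\le n'$, and put $\bar D=\mathrm{avg}\,D_i$. If $h_z$ denotes the $z$-part of a vector $h$, then $\mathrm{avg}\|P_ih\|^2\le\|h_z\|^2/q$. Since $r/\theta=\sqrt q$,
$$r\,\mathrm{avg}\|P_ih/\theta\|\le\|h_z\|.\tag{7}$$
On $\mathcal G$, $g$ and $A$, a subscript $i$ means evaluation at $Q(x)+P_ix/\theta$, and a subscript $0$ means evaluation at $Q(x)$.

**Proof of Lemma 1(a).** Let $h$ be a unit vector in the variables of $D_i$, and let $\dot Q$ be the derivative of $Q$ in direction $h$. Write $S[h]$ for $S(h,h)$. The chain rule gives
$$\begin{aligned}\tfrac1r\nabla^2D_i[h]={}&\nabla^2\mathcal G_i[\dot Q+P_ih/\theta]-\nabla^2\mathcal G_0[\dot Q]+T(g_i'-g_0')\nabla^2\rho[h]\\&-\langle g_i'\nabla A_i-g_0'\nabla A_0,\nabla^2w[h]\rangle.\end{aligned}\tag{8}$$

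The first term lies in $[0,C/\theta^2]$, and the second and fourth are $O(1)$. For the third, $g'(t)\le Ct_+$ gives $0\le Tg_0'\le C\rho$ and $0\le Tg_i'\le C\rho/\theta$. Therefore
$$-Cr\le\nabla^2D_i[h]\le Cr/\theta^2=Cq/r.$$

We next bound $\nabla^2\bar D[h]$ from below. The first term of (8) is at least $\nabla^2\mathcal G_i[\dot Q]-C\|P_ih\|/\theta$. The third is at least $-C\|P_ix\|/(\theta\rho)$. By (7), these two errors contribute only $O(1)$ after multiplication by $r$ and averaging. It remains to bound $r$ times the average of
$$(\nabla^2\mathcal G_i-\nabla^2\mathcal G_0)[\dot Q]-\langle g_i'\nabla A_i-g_0'\nabla A_0,\nabla^2w[h]\rangle.\tag{9}$$

- If $\|z\|\le1$, then (9) is $O(\|P_ix\|/\theta)$, and (7) gives a contribution of $O(1)$.
- If $\|z\|>1$, then $w$ vanishes near $x$, and (9) equals $(g_i''-g_0'')\langle\nabla\rho,h\rangle^2$.
  - For $\rho\ge4T$, this is nonnegative because $g_0''=0$.
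  - For $\rho<4T$, it is $O(\|P_ix\|/(\theta T))$, and its contribution is $O(\|z\|/T)=O(1)$.

Thus $\bar D$ is $C$-weakly convex. Each coordinate occurs in the terms of at most two phases, so all these bounds survive summation over the phases.

Finally, $F_0$ is $C$-smooth. Apart from the last sum, it consists of $C$-smooth terms in one or two coordinates, with each coordinate in a bounded number of them. The last sum, without its factor $\nu^3$, has a bounded Hessian in $(\pi,y)$.

Within one phase, $\sum_k\pi_k^2\le1$, so at most $16$ of the $\pi_k$ exceed $\frac14$. The gradient of that sum in the $\pi$-variables of one phase is therefore bounded. The first two derivatives of $z\mapsto\pi$ are $O(1/\nu)$ and $O(1/\nu^2)$. After multiplication by $\nu^3$, the last sum is $C$-smooth and its gradient in each $z_e$ is $O(\nu^2)$. This proves (a).

**Proof of Lemma 1(b).** By (2), $|D_i|\le\sqrt q\,(T|\xi_i|+\|Z_{\cdot,l(i)}\|)$. Since $qT^2\le n'$, we have $|\bar D|\le2\|z\|$. Also $\Upsilon_b\ge-(b+1)$, $0<\Lambda<4$ and $\frac12t^2-2t\ge-2$. Hence
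$$F\ge-2N-(4T+1)E-4N-4E-4N-2E\ge-21N,$$
while $F(0)\le0$.

**Proof of Lemma 1(c).** For a unit vector $h$,
$$\langle\nabla D_i,h\rangle=\sqrt q\,\langle\nabla\mathcal G_0,P_ih\rangle+r\langle\nabla\mathcal G_i-\nabla\mathcal G_0,\dot Q+P_ih/\theta\rangle.$$
By (7) and Cauchy–Schwarz, the last term averages to at most $C\|z\|(1+1/r)$ in absolute value. Consequently,
$$\nabla\bar D=g_0'\Big(\bar\xi-\sum_k\partial_kA(w)\,u_k\Big)+O(\|z\|).\tag{10}$$
Here $\bar\xi$ has entries $T\sqrt q/n'$ in its first $n'$ $\xi$-coordinates and zeros elsewhere, so $\|\bar\xi\|\le1$.

Suppose that $\|\nabla F(x)\|\le\nu^3/4$ and $y_N=0$. By (10), every phase satisfies
$$z=\nu g_0'\Big(\sum_k\partial_kA(w)\,u_k-\bar\xi\Big)+O(\nu\|z\|+\nu^2).\tag{11}$$
For small $\nu$, this implies $\|z\|\le2\nu$. By (10), the terms $\nu\bar D$ then contribute $O(\nu^2)$ to each partial derivative in $y_k$ or $s_e$. Every term of $F_0$ contributes a nonpositive amount to these derivatives.

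We have $\Upsilon_b'(t)\le-\frac14$ when $t\le b$ and $|t|\ge\frac14$. Thus, for small $\nu$, each $y_k$ is either *off*, meaning $|y_k|<\frac14$, or *on*, meaning $y_k\ge1$. An off coordinate cannot be followed by an on coordinate, because $\Lambda'\ge\frac12$ on $[-1,1]$.

Let $k$ be the first off coordinate, and put $e=e(k)$. Then all coordinates before $k$ are on, including $y_{(e-1)T}$, and all later ones are off. If $s_e\le4T$, then either $\Upsilon_{4T}(s_e)$ or $-\Psi(y_{(e-1)T})\Lambda(s_e)$ contributes at most $-\frac14$ to $\partial_{s_e}F$, which is impossible. Hence $s_e>4T$ and $g_0'=1$.

In this phase $w=a=\mathbf e_k$, so (11) becomes $z/\nu=u_k/\sqrt2-\bar\xi+O(\nu)$. It follows that
$$\pi_k\ge\frac{\sqrt2}{5/2}-O(\nu)\ge\frac12$$
for small $\nu$. The terms $\bar D$ depend on $y_k$ only through $\Psi(y_k)$, and $\Psi'(y_k)=0$. Therefore $\partial_{y_k}F\le-\nu^3\Lambda'(y_k)\le-\nu^3/2$, a contradiction. Fixing a sufficiently small universal $\nu$ completes the proof. ∎

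**Proof of Lemma 2.** Let $x\in X_k$. Recall that $\Upsilon_b'(0)=\Psi(0)=\Psi'(0)=0$.

For $j\ge k$, the only possible contribution to $\partial_{y_j}F_i$ is $-\nu^3\Psi(\pi_j)\Lambda'(0)$. It vanishes for $j>k$, since then $\pi_j=0$. It also vanishes for $j=k$ if $\pi_k\le\frac14$.

In a phase $e>e(k)$, we have $w=0$, $P_ix=0$ and $\Psi(y_{(e-1)T})=0$. Moreover $\nabla\mathcal G(1,0)=0$, because $1/T+1/T^2\le2$. The gradient in that block is therefore zero.

In phase $e(k)$, the gradient in $z$ is a sum of terms of three kinds.

1. Multiples of $z$. These come from $\frac12\|z\|^2$, from $Q$, and from the denominators of the $\pi_j$.
2. Multiples of the keys $u_j$ with $\pi_j>\frac14$. Such keys have $j\le k$.
3. For $i\le n'$, a multiple of $P_i^\top\big(T,\nabla A(Z_{\cdot,l(i)}/\theta-w)\big)$.

For $j>k$, both $w_j$ and row $j$ vanish, so all three kinds vanish in row $j$. If $\pi_k\le\frac14$, then $\Pi_k$ annihilates the second kind. It maps the first kind to a multiple of $\Pi_kx$, and the third to $(\beta\mathbf e_{l(i)},\gamma\mathbf e_i)$. Since $\|\nabla A\|\le1$, we have $|\beta|\le|\gamma|/T$. ∎

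## C. Proof of Lemma 3

Write $G=G_{\bar x}$ and $\bar f=f+\sigma\|\cdot-\bar x\|^2$. Let $\mathcal B$ be the Bregman divergence of $\bar f$. Optimality of $x^*$ gives $\mathcal B(x,x^*)\le G(x)$, and strong convexity gives $\frac\sigma2\|x-x^*\|^2\le G(x)$.

Each $\hat f_i$ is convex and $2L$-smooth. As in Xiao & Zhang (2014), the squared difference of its gradients is at most $4L$ times its Bregman divergence. Averaging gives
$$\mathsf d(x,x^*)^2\le4L\Big[\mathcal B(x,x^*)+\Big(\frac\mu2-\sigma\Big)\|x-x^*\|^2\Big]\le\frac{4L\mu}\sigma G(x)=4\kappa\sigma G(x).$$

The direction used in step $t$ is $\nabla\bar f(x^t)+\mathbf b+\omega_t$, where $\mathbf b=\mathbf g-\nabla f(a)$. Conditionally on the past, $\omega_t$ has mean zero and second moment at most
$$\mathsf d(x^t,a)^2\le8\kappa\sigma G(x^t)+2\mathsf d(x^*,a)^2.$$

We have $\eta\le1/(32\kappa\sigma)\le1/(32L)$. Convexity and $3L$-smoothness of $\bar f$, together with optimality of the proximal step, give
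$$G(x^{t+1})\le\frac{\|x^t-x^*\|^2-\|x^{t+1}-x^*\|^2}{2\eta}-\frac{\|x^{t+1}-x^t\|^2}{4\eta}-\langle\mathbf b+\omega_t,x^{t+1}-x^*\rangle.$$
The term $\langle\omega_t,x^t-x^*\rangle$ has mean zero. Young's inequality gives
$$-\langle\omega_t,x^{t+1}-x^t\rangle\le\eta\|\omega_t\|^2+\frac{\|x^{t+1}-x^t\|^2}{4\eta},\qquad-\langle\mathbf b,x^{t+1}-x^*\rangle\le\frac{\|\mathbf b\|^2}\sigma+\frac12G(x^{t+1}).$$

Take expectations, sum over $t$, and use $8\eta\kappa\sigma\le\frac14$ to obtain
$$\frac14\sum_{t=1}^K\mathbb EG(x^t)\le\Big(\frac1{\eta\sigma}+\frac14\Big)G(x^0)+2K\eta\,\mathsf d(x^*,a)^2+\frac K\sigma\|\mathbf b\|^2.$$
Now substitute $\eta=32/(\sigma K)$, use convexity of $G$, and note that $\frac18+\frac1K\le\frac17$. ∎

## D. A Technical Lemma

**Lemma 4.** *Let $Y\subseteq\mathbb R^n$ be a subspace of dimension at most $m$. Let $(I,U)$ be a uniform pair of disjoint subsets of $[n]$ of given sizes, where $1\le|I|=p\le\min\{m,n/4\}$ and $|U|\ge n/2$. Using additional randomness, one can choose $I'\subseteq I$ and $\zeta\ge0$ with*
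$$\mathbb E|I'|\le8pm/n,\qquad\mathbb E\zeta\le C\sqrt{pm/n},$$
*such that $\sum_{i\in I\setminus I'}|\xi_i|\le\zeta\|\xi_U\|$ for all $\xi\in Y$.*

*Proof.* Choose disjoint sets $U_1,U_2\subseteq U$ uniformly, each of size $n_0=\lfloor n/4\rfloor\ge\max\{p,n/8\}$. For $i\notin U_1$, let
$$\ell_i=\sup\{|\xi_i|:\xi\in Y,\ \|\xi_{U_1}\|\le1\}\in[0,\infty].$$

Restrict $Y$ to the coordinates $U_1\cup\{i\}$. The $i$-th diagonal entry of the orthogonal projector onto this restriction is $\ell_i^2/(1+\ell_i^2)$, read as $1$ if $\ell_i=\infty$. The trace of the projector is at most $m$. If $i$ is uniform outside $U_1$, then it is uniform in $U_1\cup\{i\}$ conditionally on that set. Hence
$$\mathbb E\min\{1,\ell_i^2\}\le\frac{2m}{n_0+1}\le\frac{8m}n.\tag{12}$$

Take $I'=\{i\in I:\ell_i>1\}$. The bound on $\mathbb E|I'|$ follows from (12). If $\ell_i\le1$, there is a vector $a_i\in\mathbb R^{U_1}$ of norm $\ell_i$ such that $\xi_i=\langle a_i,\xi_{U_1}\rangle$ on $Y$. If $\ell_i>1$, set $a_i=0$.

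For $S\subseteq[n]\setminus U_1$, define
$$\mathrm{dev}(S)=\sup_{\|v\|\le1}\Big|\frac1{|S|}\sum_{i\in S}|\langle a_i,v\rangle|-\frac1{n-n_0}\sum_{i\notin U_1}|\langle a_i,v\rangle|\Big|.$$
Conditionally on $U_1$, each of $I$ and $U_2$ is a uniform subset of its complement. We use two standard facts.

- The expectation of a convex function of a sum of vectors sampled without replacement is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4; Gross & Nesme, 2010).
- For $k$ independent identically distributed vectors $a_i$, symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expected deviation above by $\frac4k\mathbb E\|\sum_i\varepsilon_ia_i\|\le4\sqrt{\mathbb E\|a_1\|^2/k}$. Here the $\varepsilon_i$ are independent random signs.

Together with (12), these give $\mathbb E\,\mathrm{dev}(S)\le4\sqrt{8m/(n|S|)}$ for $S=I$ and for $S=U_2$. For every $\xi\in Y$,
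$$\frac1p\sum_{i\in I\setminus I'}|\xi_i|\le\big(\mathrm{dev}(I)+\mathrm{dev}(U_2)\big)\|\xi_{U_1}\|+\frac1{n_0}\sum_{i\in U_2}|\xi_i|.$$
We may therefore take $\zeta=p\big(\mathrm{dev}(I)+\mathrm{dev}(U_2)+n_0^{-1/2}\big)$. Since $p\le m$ and $n_0\ge\max\{p,n/8\}$, its mean is at most $C\sqrt{pm/n}$. ∎
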